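# The Min-Max f-Divergence of Learning Distributions over Alphabets of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can a distribution on $k$ symbols be learned from $n$ samples when the error is an $f$-divergence? Kamath, Orlitsky, Pichapati and Suresh found the first-order answer when $f$ is smooth, $k$ is fixed, and all probabilities are at least a fixed $\delta>0$. We remove the three restrictions together. Suppose $f$ behaves like a power near 1 and grows moderately. Then, as $k$ and $n$ grow at any relative rate, the min-max loss is $(1+o(1))\Psi_f(n/k,k\delta)$, where $\Psi_f$ is the value of a one-dimensional Poisson problem and $\delta=0$ is allowed. When $k$ is proportional to $n$, we find the limit for every sub-exponential convex $f$, with no condition near 1. We derive simpler formulas for $k\ll n$, including fixed $k$, and for $k\gg n$.

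**Keywords:** Distribution estimation, min-max loss, $f$-divergence, large alphabets

## 1. Introduction

### 1.1. Definitions and previous results

In text and genomic data, the number of possible symbols is often comparable to the number of observations, or larger, and most symbols are rare. Different applications also call for different losses. We would therefore like to know the best achievable loss without fixing the alphabet, excluding small probabilities, or choosing one divergence.

Let $\Delta_k$ be the set of distributions on $[k]=\{1,\dots,k\}$, and let $\Delta_k^\delta$ consist of those with $p_i\ge\delta$ for all $i$. Throughout, $f:[0,\infty)\to\mathbb R$ is continuous and convex, $f(1)=0$, and $f'(\infty)=\lim_{u\to\infty}f(u)/u$. The *perspective* of $f$ is
$$\ell(x,a)=a f(x/a),\qquad \ell(x,0)=xf'(\infty),\qquad \ell(0,0)=0 .$$
It is jointly convex, lower semicontinuous, and homogeneous of degree one. The $f$-divergence (Csiszár, 1967) is $D_f(p\|q)=\sum_i\ell(p_i,q_i)$. Adding a multiple of $u-1$ to $f(u)$ does not change it.

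An estimator maps $n$ i.i.d. samples $X^n$ to a distribution $q(X^n)\in\Delta_k$. The *min-max loss* is
$$r^f_{k,n}(\delta)=\inf_q\sup_{p\in\Delta_k^\delta}\ \mathbb E_{X^n\sim p}\,D_f(p\|q(X^n)).$$
All limits are along arbitrary sequences of triples $(k,n,\delta)$ satisfying
$$n\to\infty,\qquad k\ge2,\qquad \delta\ge0,\qquad \limsup k\delta<1 .$$
The last condition keeps $\Delta_k^\delta$ from collapsing to the uniform distribution. Between sequences, $\sim$ means that the ratio tends to 1.

The main result of Kamath et al. (2015, Theorem 10) is that for fixed $k$, fixed $\delta>0$, and sub-exponential, thrice differentiable $f$ with $f''(1)>0$,
$$r^f_{k,n}(\delta)\sim\frac{(k-1)f''(1)}{2n}.\tag{1}$$

Other sharp results concern particular losses. For fixed $k$, Braess and Sauer (2004) proved (1) for KL divergence with $\delta=0$, and Braess and Dette (2004) treated constrained parameter sets under KL and quadratic losses. With $\delta=0$, the bounds of Kamath et al. give the constant for $\chi^2$ when $k=o(n/\log n)$ and for $\ell_1$ when $k=o(n^{1/3})$.

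For $n/k\to\lambda\in(0,\infty)$, Paninski (2004) bounded the KL loss from both sides. His bounds agree as $\lambda\to0$ and $\lambda\to\infty$, and numerically are within a factor of two in between. Han et al. (2015) determined the $\ell_1$ loss in this regime up to a constant factor. Mourtada (2026) and Louati (2025) gave high-probability rates for KL and $\chi^2$, without sharp constants. Ueno and Wolfer (2026) bounded the hockey-stick loss, to which (1) does not apply.

### 1.2. Relation to Poisson estimation

Let $T_i$ be the number of times symbol $i$ appears. For small $p_i$, it is nearly Poisson with mean $np_i$. These means average to $\lambda=n/k$ and are at least $\eta\lambda$, where $\eta=k\delta$. The estimates $nq_i$ also average to $\lambda$.

This suggests a scalar problem. Draw $\Theta$ from a prior $\pi$, and then $Y$ from $\mathrm{Poisson}(\Theta)$. A *rule* is a map $a:\{0,1,\dots\}\to[0,\infty)$. For $\lambda>0$ and $0\le\eta<1$, define
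$$\Psi_f(\lambda,\eta)=\frac1\lambda\ \sup_{\pi:\ \Theta\ge\eta\lambda,\ \mathbb E\Theta=\lambda}\ \ \inf_{a:\ \mathbb E a(Y)=\lambda}\ \mathbb E\,\ell(\Theta,a(Y)).\tag{2}$$
This too is unchanged by adding a multiple of $u-1$ to $f$.

Replacing a constraint on many parameters by a moment constraint on a prior is the minimax Bayes method; see Donoho and Johnstone (1994). Johnstone and MacGibbon (1992) studied constrained Poisson means. Poisson approximations of the loss on rare symbols appear in Krichevsky (1998), Paninski (2004) and Kamath et al. (2015). The additional difficulty here is that the estimate must itself be a distribution.

### 1.3. Estimators

The add-$\beta$ estimator $q_i=(T_i+\beta)/(n+k\beta)$ applies one rule to every count and rescales the result. When $k\ll n$, the rescaling is negligible. When $k$ is proportional to $n$, it is not, and its cost depends on $f$ and on the unknown $p$.

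We instead charge a price for total mass and construct one rule for each price on a grid. After seeing the sample, we interpolate between two adjacent prices at which the total mass crosses one. Lemma 1 shows that this costs at most the grid spacing, for every convex $f$.

### 1.4. Results

We use three conditions on $f$.

- It is *sub-exponential* if $f(u)e^{-\xi u}\to0$ as $u\to\infty$, for every $\xi>0$.
- It has *moderate growth* if $f(2u)\le K(|f(u)|+u)$ for some $K$ and all $u\ge1$. Such an $f$ grows at most polynomially.
- It has *order* $\alpha\ge1$ with *coefficient* $c>0$ if $f(1+t)-bt\sim c|t|^\alpha$ as $t\to0$, for some $b$.

The functions in (1) have order 2. A function that is not differentiable at 1 has order 1. A function that is analytic and not affine near 1 has an even order. The KL, $\chi^2$, Hellinger, Jensen–Shannon and $\ell_1$ losses satisfy all three conditions, as does every $|u-1|^\alpha$.

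Our main result, Theorem 11, is that if $f$ has an order and moderate growth, then whenever $k,n\to\infty$,
$$r^f_{k,n}(\delta)\sim\Psi_f\Big(\frac nk,\ k\delta\Big).$$
We prove it by resolving three regimes, each under weaker assumptions.

In Section 2 we take $n/k\to\lambda\in(0,\infty)$ and find the limit for every sub-exponential $f$.

In Section 3 we take $k=o(n)$, bounded or not. We show that (1) holds as soon as $n\delta\to\infty$, and we find its counterpart for every order and every $\delta$. For instance, if $\alpha<2$, then even for $\delta=0$,
$$r^f_{k,n}(\delta)\sim c\,m_\alpha\Big(\frac{k-1}n\Big)^{\alpha/2},$$
where $m_\alpha=\mathbb E|Z|^\alpha$ for a standard normal $Z$.

In Section 4 we take $k/n\to\infty$ and obtain an explicit formula. For $\chi^2$ on the whole simplex it gives $k/(en)$.

In Section 5 we combine the regimes. We also find the exact exponent of the hockey-stick loss, and use it to show that the main theorem needs some condition on $f$ near 1.

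## 2. Alphabets proportional to the sample size

In this section $f$ is sub-exponential, $n/k\to\lambda\in(0,\infty)$, and $k\delta\to\eta$. By adding a multiple of $u-1$, we arrange that $f(0)=0$. Then $f(u)/u$ is nondecreasing, so $\ell(x,a)$ is nonincreasing in $a$.

We first show how to turn several unnormalized estimates into one distribution.

**Lemma 1** *Let $\epsilon>0$, and let $z^1,\dots,z^m\in(0,\infty)^k$ have coordinate sums $s_1,\dots,s_m$, with $s_m\le1$. There is a $q\in\Delta_k$, depending only on these vectors, such that for all $p\in\Delta_k$,*
$$D_f(p\|q)\le\epsilon+\max_jV_j,\qquad\text{where } V_j=\sum_i\ell(p_i,z^j_i)+j\epsilon\,(s_j-1).$$

**Proof** Let $j$ be the first index with $s_j\le1$. If $j=1$, take $q=z^1/s_1$. By monotonicity, $D_f(p\|q)\le V_1+\epsilon(1-s_1)$.

Otherwise choose $t\in[0,1)$ with $t(s_{j-1}-1)=(1-t)(1-s_j)$, and call this common value $\rho\in[0,1]$. Then $q=tz^{j-1}+(1-t)z^j$ is a distribution. By convexity,
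$$D_f(p\|q)\le tV_{j-1}+(1-t)V_j-(j-1)\epsilon\rho+j\epsilon\rho\le\max(V_{j-1},V_j)+\epsilon.\qquad\blacksquare$$

We apply the lemma to $z_i^j=a_j(T_i)/n$, where $a_j$ is nearly min-max for the scalar problem at price $j\epsilon$. Each $V_j$ concentrates around its mean, which gives the upper bound.

**Lemma 2** $\ \limsup r^f_{k,n}(\delta)\le\Psi_f(\lambda,\eta)<\infty$.

A normalized product prior gives the converse.

**Lemma 3** $\ \liminf r^f_{k,n}(\delta)\ge\Psi_f(\lambda,\eta)$.

Both lemmas are proved in Appendix B. Together they identify the limit.

**Theorem 4** *Let $f$ be sub-exponential. If $n/k\to\lambda\in(0,\infty)$ and $k\delta\to\eta\in[0,1)$, then*
$$r^f_{k,n}(\delta)\to\Psi_f(\lambda,\eta).$$

For common losses, the infimum in (2) follows from Jensen's inequality or Cauchy–Schwarz. With $\pi$ ranging as in (2):

- KL: $\ \Psi_f=\lambda^{-1}\sup_\pi\mathbb E\big[\Theta\log(\Theta/\mathbb E[\Theta|Y])\big]$.
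- $\chi^2$: $\ \Psi_f=\lambda^{-2}\sup_\pi\big(\mathbb E\sqrt{\mathbb E[\Theta^2|Y]}\big)^2-1$.
- Hellinger: $\ \Psi_f=2-2\inf_\pi\big(\lambda^{-1}\mathbb E\big[\mathbb E[\sqrt\Theta\,|Y]^2\big]\big)^{1/2}$.

## 3. Alphabets much smaller than the sample size

In this section $n/k\to\infty$, and $f$ is sub-exponential of order $\alpha$. We normalize it so that $f(1+t)\sim c|t|^\alpha$. Then $f$ is positive except at 1. Every sequence has a subsequence in one of two cases:

(a) $\alpha<2$, or $n\delta\to\infty$;

(b) $\alpha\ge2$ and $n\delta\to d\in[0,\infty)$.

In case (a) the relevant counts are nearly Gaussian. Let
$$h(s)=s^{1-\alpha/2}(1-s)^{\alpha/2},\qquad G=\frac{c\,m_\alpha}{n^{\alpha/2}}\max_{p\in\Delta_k^\delta}\sum_ih(p_i).$$
The function $h$ is the perspective of $u^{\alpha/2}$ evaluated at $(1-s,s)$. It is therefore concave for $\alpha\le2$ and convex for $\alpha>2$. The maximum is at the uniform distribution or at a vertex, respectively, so
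$$G=\frac{c\,m_\alpha}{n^{\alpha/2}}\cdot\begin{cases}(k-1)^{\alpha/2},&\alpha\le2,\\[2pt] (k-1)h(\delta)+h\big(1-(k-1)\delta\big),&\alpha>2.\end{cases}\tag{3}$$

In case (b) bounded counts matter. With $Y_x$ Poisson of mean $x$, let
$$R_a(x)=\mathbb E\,\ell(x,a(Y_x)),\qquad C_f(d)=\inf_a\sup_{x\ge d}R_a(x).$$
Appendix C shows that $0<C_f(d)<\infty$ and proves the next two lemmas.

**Lemma 5** *In case (a), every add-$\beta$ estimator with fixed $\beta>0$ has expected loss at most $(1+o(1))G$, uniformly on $\Delta_k^\delta$. In case (b), $r^f_{k,n}(\delta)\le(C_f(d)+o(1))(k-1)/n$.*

**Lemma 6** *In case (a), $r^f_{k,n}(\delta)\ge(1-o(1))G$. In case (b), $r^f_{k,n}(\delta)\ge(C_f(d)-o(1))(k-1)/n$.*

**Theorem 7** *Let $f$ be sub-exponential of order $\alpha$, and let $n/k\to\infty$. In case (a), $r^f_{k,n}(\delta)\sim G$, and every add-$\beta$ estimator with fixed $\beta>0$ attains this. In case (b), $r^f_{k,n}(\delta)\sim C_f(d)(k-1)/n$.*

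For fixed $k$ and $\delta>0$, case (a) is the answer given by local asymptotic min-max theory (Hájek, 1972). The theorem shows how far that answer extends. Orders 2 and 1 give the following.

**Corollary 8** *Let $f$ be sub-exponential. If $f''(1)$ exists and is positive, then (1) holds whenever $n\delta\to\infty$. If $f$ is not differentiable at 1, then whenever $k=o(n)$, including for $\delta=0$,*
$$r^f_{k,n}(\delta)\sim\big(f'(1+)-f'(1-)\big)\sqrt{\frac{k-1}{2\pi n}}.$$

## 4. Alphabets much larger than the sample size

Here unseen symbols dominate the loss, and no condition near 1 is needed. The proof is in Appendix D.

**Theorem 9** *Let $k/n\to\infty$ and $k\delta\to\eta\in[0,1)$. If $f'(\infty)<\infty$, then*
$$r^f_{k,n}(\delta)\to f(\eta)+(1-\eta)f'(\infty).$$
*If $f'(\infty)=\infty$ and $f$ has moderate growth, then*
$$r^f_{k,n}(\delta)\sim(1-\eta)\max_{u\ge1}e^{-un/k}\,\frac{f(u)}u .$$

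For KL with $\delta=0$ this gives $\log(k/n)$, in agreement with Paninski (2004). For $\chi^2$, the worst-case loss of the Laplace estimator is $(k-1)/(n+1)$ (Kamath et al., 2015, Lemma 4). Taking $f(u)=u^2-u$ shows that this is asymptotically $e$ times the optimum.

**Corollary 10** *If $n\to\infty$ and $k/n\to\infty$, then $r^{\chi^2}_{k,n}(0)\sim k/(en)$.*

## 5. General alphabet sizes

The three answers are limits of a single function.

**Theorem 11** *Let $f$ have an order and moderate growth. If $k,n\to\infty$ and $\limsup k\delta<1$, then*
$$r^f_{k,n}(\delta)\sim\Psi_f\Big(\frac nk,\ k\delta\Big).$$

**Proof** Write $\lambda_n=n/k$ and $\eta_n=k\delta$. By passing to subsequences, we may assume that $\lambda_n\to\lambda\in[0,\infty]$, $\eta_n\to\eta<1$, and $n\delta=\lambda_n\eta_n\to d\in[0,\infty]$.

Replacing $(k,n,\delta)$ by $(jk,jn,\delta/j)$ leaves $\lambda_n$ and $\eta_n$ unchanged. We claim that there are numbers $\rho_n>0$ such that
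$$r^f_{j_nk,\,j_nn}(\delta/j_n)\sim\rho_n\quad\text{for every sequence of integers }j_n\ge1.\tag{4}$$

For $\lambda=0$, this is Theorem 9. For $0<\lambda<\infty$, it is Theorem 4 with $\rho_n=\Psi_f(\lambda,\eta)$. These quantities are positive because $f$ can be normalized to be positive away from 1. In the second case, this gives a two-point prior positive Bayes risk.

For $\lambda=\infty$, use Theorem 7 and $k\to\infty$. In case (b), take $\rho_n=C_f(d)/\lambda_n$. In case (a), by (3), take $\rho_n=cm_\alpha\lambda_n^{-\alpha/2}$ if $\alpha\le2$, and $\rho_n=cm_\alpha\lambda_n^{-\alpha/2}\eta_n^{1-\alpha/2}$ if $\alpha>2$.

For each fixed $n$, Theorem 4 gives $r^f_{jk,jn}(\delta/j)\to\Psi_f(\lambda_n,\eta_n)$ as $j\to\infty$. Choose $j_n$ so that the difference is at most $\rho_n/n$. Then (4) gives $\Psi_f(\lambda_n,\eta_n)\sim\rho_n$. Taking $j_n=1$ in (4) completes the proof. ∎

To see why a condition near 1 is needed, consider the hockey-stick function $f(u)=(u-\gamma)_+$ with $\gamma>1$. Ueno and Wolfer (2026) proved the upper bound $\exp(-n(\gamma-1)^2/(2\gamma k))$ and an exponential lower bound, and left the exact dependence on $\gamma$ open. We determine the exponent in Appendix E. Let $\mathrm{kl}$ denote binary relative entropy.

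**Theorem 12** *Let $f(u)=(u-\gamma)_+$ with fixed $\gamma>1$, and let $k>\gamma$. For all $n$,*
$$r^f_{k,n}(0)\le\exp\big(-n\,\mathrm{kl}(1/k,\gamma/k)\big).$$
*If $n/k\to\infty$, then $\log r^f_{k,n}(0)\sim-n\,\mathrm{kl}(1/k,\gamma/k)$.*

The quantity $k\,\mathrm{kl}(1/k,\gamma/k)=(k-1)\log\frac{k-1}{k-\gamma}-\log\gamma$ strictly decreases in $k$. Hence $r^f_{k,n}(0)/r^f_{2k,2n}(0)\to0$ for each fixed $k$, and so also when $k\to\infty$ slowly enough. No function of $n/k$ can then give the first-order loss, and the conclusion of Theorem 11 fails for this $f$.

**Remark 13** *We do not obtain a closed form for $\Psi_f$ at finite $\lambda$, or a rate of convergence. For $k=o(n)$, the hockey-stick is the only function without an order that we treat.*

## References

D. Braess and H. Dette. The asymptotic minimax risk for the estimation of constrained binomial and multinomial probabilities. *Sankhyā*, 66, 2004.

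D. Braess and T. Sauer. Bernstein polynomials and learning theory. *Journal of Approximation Theory*, 128:187–206, 2004.

I. Csiszár. Information-type measures of difference of probability distributions and indirect observations. *Studia Sci. Math. Hungarica*, 2:299–318, 1967.

D. L. Donoho and I. M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields*, 99:277–303, 1994.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47, 1953.

J. Hájek. Local asymptotic minimax and admissibility in estimation. In *Proceedings of the Sixth Berkeley Symposium*, volume 1, pages 175–194, 1972.

Y. Han, J. Jiao, and T. Weissman. Minimax estimation of discrete distributions under $\ell_1$ loss. *IEEE Transactions on Information Theory*, 61(11):6343–6354, 2015.

I. M. Johnstone and K. B. MacGibbon. Minimax estimation of a constrained Poisson vector. *Annals of Statistics*, 20(2):807–831, 1992.

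S. Kamath, A. Orlitsky, V. Pichapati, and A. T. Suresh. On learning distributions from their samples. In *Conference on Learning Theory*, pages 1066–1100, 2015.

R. E. Krichevsky. Laplace's law of succession and universal encoding. *IEEE Transactions on Information Theory*, 44(1):296–303, 1998.

S. Louati. Estimation of discrete distributions with high probability under $\chi^2$-divergence. arXiv:2510.25400, 2025.

J. Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. *Mathematical Statistics and Learning*, 9:69–144, 2026.

L. Paninski. Variational minimax estimation of discrete distributions under KL loss. In *Advances in Neural Information Processing Systems 17*, 2004.

M. Ueno and G. Wolfer. Minimax estimation of discrete distributions under hockey-stick divergence. arXiv:2611.19702, 2026.

## Appendix A. Properties of priors and rules

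We write $x_i=np_i$. Constants denoted $C$ may change between occurrences.

### A.1. Bayes risks

Let $L$ be the perspective of a continuous convex function $g\ge0$ on $[0,\infty)$ with $g(0)>0$. For a random pair $(W,Y)$ in $[0,\infty)\times\{0,1,\dots\}$, define the Bayes risk
$$B_L(W,Y)=\inf_a\mathbb E L(W,a(Y)).$$
We write $B_L(\pi)$ for the pair $(\Theta,Y)$ of Section 1.2.

**Lemma 14** *If $(W_j,Y_j)\to(W,Y)$ in distribution, then $\liminf B_L(W_j,Y_j)\ge B_L(W,Y)$.*

**Proof** Take rules $a_j$ within $1/j$ of optimal. Pass to a subsequence that attains the lower limit and along which $a_j(y)\to a(y)\in[0,\infty]$ for every $y$. Set $L(x,\infty)=\infty$. Since $g(0)>0$, this makes $L$ lower semicontinuous on $[0,\infty)\times[0,\infty]$. Skorokhod's representation and Fatou's lemma give
$$\liminf\mathbb EL(W_j,a_j(Y_j))\ge\mathbb EL(W,a(Y))\ge B_L(W,Y).\qquad\blacksquare$$

**Lemma 15** *Let $\theta\in(0,\infty)^k$ be random, and draw the sample from $P=\theta/\sum_j\theta_j$. Let $\theta_{-i}=(\theta_j)_{j\ne i}$. For every estimator $q$, the quantity $\mathbb E[L(nP_i,nq_i)\mid\theta_{-i}]$ is at least $B_L(nP_i,T_i)$, computed under the conditional law given $\theta_{-i}$.*

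**Proof** The likelihood of the sample is
$$P_i^{T_i}(1-P_i)^{n-T_i}\prod_{j\ne i}\Big(\theta_j\Big/\sum_{l\ne i}\theta_l\Big)^{T_j}.$$
Given $\theta_{-i}$, the posterior of $P_i$ therefore depends on the sample only through $T_i$. ∎

### A.2. Regular rules

In this subsection $f$ is sub-exponential.

**Lemma 16** *Fix $\kappa\ge1$ and $\tau\in(0,1)$. Let $T$ be binomial or Poisson with mean $x$, and let $A$ be any random variable with $\kappa^{-1}\le A/(T+1)\le\kappa$. For some $C=C(f,\kappa,\tau)$,*
$$\mathbb E\big[|\ell(x,A)|+x;\ |T-x|>\tau x\big]\le Ce^{-x/C},\qquad \mathbb E|\ell(x,A)|\le C(1+x).$$

**Proof** We have $x/A\le\kappa x$, so sub-exponential growth gives $|\ell(x,A)|\le C(T+1)e^{\tau^2x/12}$. The event $|T-x|>\tau x$ has probability at most $2e^{-\tau^2x/3}$, and $\mathbb E(T+1)^2\le(x+2)^2$. Cauchy–Schwarz gives the first bound. Off this event $x/A\le\kappa/(1-\tau)$, so $|\ell(x,A)|\le C(T+1)$. This gives the second. ∎

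Call a rule *regular with slope $b>0$* if it is strictly positive and $a(y)=by$ for all large $y$. The regular rules form a convex set. Each has the following two properties.

**(R1)** *As $x\to\infty$, $\mathbb E|\ell(x,a(T))-x\ell(1,b)|=o(x)$, uniformly over binomial and Poisson $T$ with mean $x$.*

Indeed, for large $x$, on $|T-x|\le\tau x$ we have $\ell(x,a(T))=x\ell(1,bT/x)$. Apply Lemma 16 and let $\tau\to0$.

**(R2)** *Fix $M$. Uniformly in $x\le M$, the map $y\mapsto\ell(x,a(y))$ is Lipschitz, and $\mathbb E\ell(x,a(T))=R_a(x)+O(1/n)$ when $T$ is $\mathrm{Binomial}(n,x/n)$. Also, $R_a$ is continuous.*

Indeed, the derivative of $\ell(x,a)$ in $a$ is almost everywhere $f(u)-uf'(u)$, where $u=x/a$. This is nonincreasing in $u$ and at most $f(0)$, so it is bounded for bounded $u$. Thus $\ell(x,\cdot)$ is Lipschitz away from zero, uniformly in $x\le M$. Coupling each Bernoulli trial with a Poisson variable gives $\mathbb E|T-Y_x|\le x^2/n$. Finally, the series defining $R_a$ converges locally uniformly.

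**Lemma 17** *Suppose some regular rule $a_0$ of slope $b$ has $\mathbb EL(\Theta,a_0(Y))<\infty$. Then the infimum of $\mathbb EL(\Theta,a(Y))$ over regular rules of slope $b$ is $B_L(\pi)$.*

**Proof** Given any rule $a$, use $(1-\epsilon)a+\epsilon a_0$ for $y\le N$ and $a_0$ for $y>N$. This rule is regular with slope $b$. Since $L$ is convex and nonnegative, its risk is at most
$$\mathbb EL(\Theta,a(Y))+\epsilon\,\mathbb EL(\Theta,a_0(Y))+\mathbb E[L(\Theta,a_0(Y));\,Y>N].$$
Let $N\to\infty$ and $\epsilon\to0$. ∎

We also use the minimax theorem of Fan (1953). Let $\mathcal A$ be convex, and let $\mathcal N$ be a compact convex subset of a Hausdorff topological vector space. Let $\Phi:\mathcal A\times\mathcal N\to\mathbb R$ be convex in its first argument, and concave and upper semicontinuous in its second. Then $\inf_{\mathcal A}\max_{\mathcal N}\Phi=\max_{\mathcal N}\inf_{\mathcal A}\Phi$.

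## Appendix B. Proofs of Lemmas 2 and 3

Recall that $f(0)=0$. Write $d=\eta\lambda$ and $\Psi=\Psi_f(\lambda,\eta)$. Jensen's inequality gives $\Psi\ge0$. The rule $\lambda(y+1)/(\lambda+1)$ is feasible in (2) for every prior, so $\Psi<\infty$ by Lemma 16.

For a price $\mu>0$, define
$$\ell_\mu(x,a)=\ell(x,a)+\mu(a-x),\qquad c_\mu=-\inf_{b>0}\ell_\mu(1,b),\qquad L_\mu(x,a)=\ell_\mu(x,a)+c_\mu x.$$
The constant $c_\mu$ is finite, because $\ell(1,b)\ge0$ for $b\le1$ and $\ell(1,b)=o(b)$ as $b\to\infty$.

The loss $L_\mu$ is the perspective of a nonnegative convex function with value $\mu$ at 0, so Lemmas 14, 15 and 17 apply to it. The loss $\ell_\mu$ is the perspective of $f(u)-\mu(u-1)$, so Lemma 16, (R1) and (R2) apply to it. For distributions $p$ and $q$,
$$D_f(p\|q)=\frac1n\sum_iL_\mu(np_i,nq_i)-c_\mu.\tag{5}$$

**Lemma 18** *We have*
$$\Psi=\sup_{\mu>0}\sup_\pi\Big(\frac{B_{L_\mu}(\pi)}\lambda-c_\mu\Big),$$
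*where $\pi$ may range over any one of these classes: (i) priors on $[d,\infty)$ with mean $\lambda$; (ii) priors on $[d,\infty)$ with mean at most $\lambda$; (iii) priors with mean $\lambda$ and compact support in $(d,\infty)$.*

**Proof** Fix $\pi$ in class (i). For $t\ge0$, let $v(t)=\inf\{\mathbb E\ell(\Theta,a(Y)):\mathbb Ea(Y)=t\}$. This function is convex and nonincreasing. It is finite for $t>0$, by Jensen's inequality and Lemma 16.

Since $\ell_{\mu/2}(x,a)\ge-c_{\mu/2}x$, we have $L_\mu(x,a)\ge\mu a/2-Cx$. Rules with infinite mean thus have infinite risk, and
$$B_{L_\mu}(\pi)-c_\mu\lambda=\inf_{t\ge0}\{v(t)+\mu(t-\lambda)\}\le v(\lambda).$$
If $v$ has a negative subgradient $-\mu$ at $\lambda$, equality holds for that $\mu$. Otherwise 0 is a subgradient, the infimum is at least $v(\lambda)-\mu\lambda$, and we let $\mu\to0$. This proves the formula for (i).

The classes satisfy (iii) ⊂ (i) ⊂ (ii). By Lemma 14, it remains to show that (iii) is weakly dense in (ii). Given $\Theta$ with law in (ii) and a small $\epsilon$, take $(1-\epsilon)\min(\Theta,1/\epsilon)+\epsilon\lambda$. With probability $\epsilon$, replace it by the constant $z\ge\lambda$ that makes the overall mean $\lambda$. The resulting law is in (iii) and converges to that of $\Theta$ as $\epsilon\to0$. ∎

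### B.1. Upper bound

Fix $\epsilon>0$, and let $R_a^\mu(x)=\mathbb E\ell_\mu(x,a(Y_x))$.

*Step 1: one rule for each price.* We show that for every $\mu>0$, some regular rule satisfies
$$\limsup\ \sup_{p\in\Delta_k^\delta}\frac1n\sum_iR^\mu_a(x_i)\le\Psi+\epsilon.\tag{6}$$

Let $\mathcal N$ be the set of nonnegative measures $\nu$ on the compact interval $[d,\infty]$ with total mass $1+\lambda$ and $\int(1+x)^{-1}d\nu=1$. It is convex and weakly compact. For a regular rule of slope $b$, (R1) and (R2) show that $R_a^\mu(x)/(1+x)$ is continuous on $[0,\infty]$, with value $\ell_\mu(1,b)$ at infinity. Hence
$$\Phi(a,\nu)=\int\frac{R_a^\mu(x)}{1+x}\,d\nu(x)$$
satisfies the hypotheses of Fan's theorem.

Each $\nu\in\mathcal N$ is $(1+x)\pi(dx)$ plus an atom of mass $w\ge0$ at infinity, where $\pi$ is a prior on $[d,\infty)$ with mean $\lambda-w$. Thus
$$\Phi(a,\nu)=\mathbb EL_\mu(\Theta,a(Y))-c_\mu(\lambda-w)+w\,\ell_\mu(1,b).$$
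Minimize over rules of slope $b$ using Lemma 17, and then over $b$. By Lemma 18,
$$\inf_a\Phi(a,\nu)=B_{L_\mu}(\pi)-c_\mu\lambda\le\lambda\Psi.$$
Fan's theorem gives a regular $a$ with $\max_\nu\Phi(a,\nu)\le\lambda(\Psi+\epsilon)$.

For any sequence of distributions $p\in\Delta_k^\delta$, consider the measures on $[0,\infty]$ that put mass $(1+x_i)/k$ at each $x_i$. They are relatively compact, and all their limit points lie in $\mathcal N$. This proves (6).

*Step 2: concentration.* For any regular rule and any price, let $V=\frac1n\sum_i\ell_\mu(x_i,a(T_i))$. We claim that
$$\sup_p\ \mathbb E\Big|V-\frac1n\sum_iR_a^\mu(x_i)\Big|\to0.\tag{7}$$
By (R1) and $\sum_ix_i=n$, the symbols with $x_i>M$ contribute an amount that tends to 0 as $M\to\infty$, uniformly in $n$ and $p$.

Now consider the sum of $\ell_\mu(x_i,a(T_i))$ over the other symbols. By (R2), changing one sample changes it by $O(1)$, so its variance is $O(n)$ by the Efron–Stein inequality. Again by (R2), its mean is within $O(k/n)$ of the corresponding sum of $R_a^\mu(x_i)$. Dividing by $n$ proves (7).

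*Step 3: the estimator.* The rule $a_*(y)=\max(y,\lambda)/4$ is regular, and $\sum_ia_*(T_i)\le3n/4$ for large $n$. By Lemma 16, $\frac1n\sum_i\mathbb E\ell(x_i,a_*(T_i))\le C_*$ for some constant $C_*$.

Choose an integer $m\ge4C_*/\epsilon$ and let $a_m=a_*$. For $j<m$, let $a_j$ satisfy (6) with $\mu=j\epsilon$. Apply Lemma 1 to $z_i^j=a_j(T_i)/n$. Its quantities are
$$V_j=\frac1n\sum_i\ell_{j\epsilon}(x_i,a_j(T_i)).$$
Uniformly on $\Delta_k^\delta$, (6) and (7) give $\mathbb EV_j\le\Psi+\epsilon+o(1)$ for $j<m$. Also $\mathbb EV_m\le C_*-m\epsilon/4\le0$. By (7), $\mathbb E|V_j-\mathbb EV_j|=o(1)$ for every $j$. Since $m$ is fixed,
$$\mathbb ED_f(p\|q)\le\epsilon+\mathbb E\max_jV_j\le\Psi+2\epsilon+o(1).$$
This proves Lemma 2. ∎

### B.2. Lower bound

Fix $\mu>0$ and a prior $\pi$ in class (iii). Choose $\xi>0$ such that the support of $\pi$ lies strictly above $(1+\xi)d$. Draw $\theta_1,\dots,\theta_k$ i.i.d. from $\pi$, conditioned on $\sum_j\theta_j\le(1+\xi)n$. This event has probability tending to 1. Since $n\delta\to d$, the distribution $P=\theta/\sum_j\theta_j$ lies in $\Delta_k^\delta$ for large $n$.

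By the law of large numbers, there are $\xi_n\to0$ such that, for each $i$, $|\sum_{j\ne i}\theta_j-n|\le\xi_nn$ with probability $1-o(1)$. Given such a $\theta_{-i}$, for large $n$ the law of $\theta_i$ is exactly $\pi$, and $nP_i-\theta_i\to0$ uniformly. Along any sequence of such values, the conditional law of $(nP_i,T_i)$ therefore converges to that of $(\Theta,Y)$.

Lemmas 14 and 15 give $\mathbb EL_\mu(nP_i,nq_i)\ge B_{L_\mu}(\pi)-o(1)$, uniformly in $i$ and $q$. By (5),
$$\liminf r^f_{k,n}(\delta)\ge B_{L_\mu}(\pi)/\lambda-c_\mu.$$
Lemma 18 now proves Lemma 3. ∎

## Appendix C. Proofs of Lemmas 5 and 6

Here $f\ge0$ and $f(0)>0$, so Appendix A applies with $L=\ell$.

### C.1. Large counts

Let $a$ be a strictly positive rule with $|a(y)-y|\le K$ for all $y$. Let $q_i=a(T_i)/\sum_ja(T_j)$. Add-$\beta$ estimators have this form. For large $n$,
$$nq_i=\rho\,a(T_i),\qquad\text{where }|\rho-1|\le\zeta:=2Kk/n\to0.$$
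We claim that for every $\epsilon>0$ there are $M\ge1$ and $C_\epsilon$ such that, for large $n$ and whenever $x_i\ge M$,
$$\mathbb E\ell(x_i,nq_i)\le(1+\epsilon)\,c\,m_\alpha\,x_i^{1-\alpha/2}(1-p_i)^{\alpha/2}+C_\epsilon\big(x_i^{1-\alpha}+\zeta^\alpha x_i\big).\tag{8}$$

Drop the index $i$ and fix $\epsilon'>0$. On the event $|T-x|\le\tau x$, we have $|nq-T|\le2K+2\zeta x$. If $\tau$ is small and $M$ and $n$ are large, then $nq/x$ is close to 1 on this event, and
$$\ell(x,nq)\le(1+\epsilon')c\,x^{1-\alpha}|nq-x|^\alpha\le(1+\epsilon')^2c\,x^{1-\alpha}|T-x|^\alpha+Cx^{1-\alpha}(1+\zeta x)^\alpha.$$

Let $v=x(1-p)$. Bernstein's inequality bounds each moment of $(T-x)/\sqrt{1+v}$ uniformly. Together with the central limit theorem for $v\to\infty$, this gives
$$\mathbb E|T-x|^\alpha\le(1+\epsilon')m_\alpha v^{\alpha/2}+C.$$
By Lemma 16, the complementary event contributes $O(x^{1-\alpha})$. This proves (8).

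The same argument applies to a Poisson count without rescaling. It gives
$$\limsup_{x\to\infty}R_a(x)\le c_\infty:=\begin{cases}c,&\alpha=2,\\0,&\alpha>2.\end{cases}\tag{9}$$

The next lemma provides the matching bound for nearly normal posteriors.

**Lemma 19** *Let $W_j\ge0$ be random, $w_j>0$, and $0<\sigma_j\to0$. Suppose $(W_j/w_j-1)/\sigma_j$ converges in distribution to a standard normal $Z$. Then*
$$\inf_{a\ge0}\mathbb E\ell(W_j,a)\ge(1-o(1))\,c\,m_\alpha w_j\sigma_j^\alpha.$$

**Proof** By homogeneity take $w_j=1$, and realize the convergence almost surely. Let $a_j=1+\sigma_jb_j\ge0$ be arbitrary, and pass to a subsequence with $b_j\to b\in[-\infty,\infty]$.

If $b$ is finite, then $\sigma_j^{-\alpha}\ell(W_j,a_j)\to c|Z-b|^\alpha$. If $b$ is infinite, the limit is infinite, by comparison with finite $b$, because $\ell(W_j,a)$ increases as $a$ moves away from $W_j$. Fatou's lemma and $\mathbb E|Z-b|^\alpha\ge m_\alpha$ complete the proof. ∎

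### C.2. The constant $C_f(d)$

**Lemma 20** *Let $\alpha\ge2$. Then $0<C_f(d)<\infty$ and $C_f(d)\ge c_\infty$. The infimum defining $C_f(d)$ may be restricted to regular rules of slope 1. Moreover, $C_f(d)$ is the supremum of $B_\ell(\pi)$ over priors with compact support in $(d,\infty)$.*

**Proof** Let $B^*$ be this supremum. By Lemma 14, it equals the supremum over all priors on $[d,\infty)$. Clearly $B^*\le C_f(d)$. Since $f$ vanishes only at 1, a two-point prior gives $B^*>0$.

For $\alpha=2$, take the prior with density proportional to $1/x$ on $[M,2M]$, and let $M\to\infty$. Given $Y=y\ge1$, the posterior is $\mathrm{Gamma}(y,1)$ conditioned on that interval. With probability $1-o(1)$, $y$ lies inside the interval at distance at least $M^{2/3}$ from its ends. The conditioning event then has probability $1-o(1)$. Lemma 19 with $w=y$ and $\sigma=y^{-1/2}$ gives $B^*\ge c$. Thus $B^*\ge c_\infty$ for all $\alpha\ge2$.

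For regular rules of slope 1, set $R_a(\infty)=c_\infty$. By (R2) and (9), $R_a$ is bounded and upper semicontinuous on $[d,\infty]$. Apply Fan's theorem to $\int R_a\,d\nu$, with $\nu$ ranging over probability measures on $[d,\infty]$.

Write $\nu$ as $(1-w)\pi$ plus an atom $w$ at infinity. By Lemma 17, the infimum over these rules is $(1-w)B_\ell(\pi)+wc_\infty\le B^*$. Hence their min-max value, which is finite and at least $C_f(d)$, is at most $B^*$. ∎

### C.3. Upper bound

*Case (a).* Sum (8) over the symbols with $x_i\ge M$. The main terms total at most $(1+\epsilon)nG$. The uniform distribution shows that $G\ge cm_\alpha(k/(2n))^{\alpha/2}$, so $\zeta^\alpha n=o(nG)$.

If $\alpha<2$, the terms $x_i^{1-\alpha}$ total at most $k$. The symbols with $x_i<M$ contribute $O(k)$ by Lemma 16. Both amounts are $o(nG)$.

If $\alpha\ge2$, then $n\delta\to\infty$, so eventually no symbol has $x_i<M$. A vertex of $\Delta_k^\delta$ gives $nG\ge cm_\alpha2^{-\alpha/2}(k-1)(n\delta)^{1-\alpha/2}$. Hence $\sum_ix_i^{1-\alpha}\le k(n\delta)^{1-\alpha}=o(nG)$.

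*Case (b).* By Lemma 20, choose a regular rule of slope 1 with $R_a\le C_f(d)+\epsilon$ on $[d,\infty)$. Use the estimator of Section C.1. Enlarge $M$ in (8) so that
$$cm_\alpha M^{1-\alpha/2}\le C_f(d),\qquad C_\epsilon/M\le\epsilon.$$
The set $J=\{i:x_i\ge M\}$ is nonempty for large $n$, and
$$\sum_{i\in J}(1-p_i)^{\alpha/2}\le\sum_{i\in J}(1-p_i)\le|J|-1+kM/n.$$
Also $\zeta^\alpha n=O(k^2/n)=o(k)$. By (8), the symbols in $J$ contribute at most
$$(1+\epsilon)C_f(d)(|J|-1)+\epsilon k+o(k)$$
to $n\,\mathbb ED_f(p\|q)$.

For $i\notin J$, the Lipschitz bound in the proof of (R2) shows that rescaling by $\rho$ changes the expected loss by $O(\zeta)$. Hence $\mathbb E\ell(x_i,nq_i)=R_a(x_i)+o(1)$ uniformly. This is at most $C_f(d)+\epsilon+o(1)$, because $x_i\ge d-o(1)$ and $R_a$ is continuous.

The total is at most $(k-1)(C_f(d)+O(\epsilon)+o(1))$. Letting $\epsilon\to0$ in both cases proves Lemma 5. ∎

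### C.4. Lower bound

*Case (a).* Fix a small $\epsilon>0$ with $e^{2\epsilon}\limsup k\delta<1$. If $\alpha\le2$, let $p^0$ be uniform. If $\alpha>2$, let
$$p^0=(\delta',\dots,\delta',1-(k-1)\delta'),\qquad\delta'=e^{2\epsilon}\delta.$$
In both cases $v:=\min_inp_i^0(1-p_i^0)\to\infty$. Since $1-k\delta$ is bounded away from 0, (3) gives
$$cm_\alpha n^{-\alpha/2}\sum_ih(p_i^0)\ge(1-O(\epsilon))G.$$

Let $\theta_i=p_i^0e^{U_i}$, with the $U_i$ independent and uniform on $[-\epsilon,\epsilon]$. Let $P=\theta/\sum_j\theta_j$. Both $P_i/p_i^0$ and $(1-P_i)/(1-p_i^0)$ lie in $[e^{-2\epsilon},e^{2\epsilon}]$. In particular, $P\in\Delta_k^\delta$ for large $n$.

Given $\theta_{-i}$, the log-odds of $P_i$ is uniform on an interval $I$ of length $2\epsilon$. Given also $T_i=t$ with $0<t<n$, the posterior of $P_i$ is $\mathrm{Beta}(t,n-t)$ conditioned to have log-odds in $I$.

The log-odds of $T_i/n$ and of $P_i$ differ by $O(v^{-1/2})$ in probability. So with conditional probability $1-o(1)$, the log-odds of $w=t/n$ lies in $I$ at distance at least $v^{-1/4}$ from its ends. For such $t$, we have $\min(t,n-t)\to\infty$. The beta law is then asymptotically normal with mean $w$ and variance $w(1-w)/n$, and the conditioning event has probability $1-o(1)$.

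Apply Lemma 19 with $\sigma^2=(1-w)/(nw)\le1/t$. The posterior expected loss of any estimate of $P_i$ is at least
$$(1-o(1))\,cm_\alpha n^{-\alpha/2}h(w)\ \ge\ (1-o(1))\,e^{-2\alpha\epsilon}\,cm_\alpha n^{-\alpha/2}h(p_i^0).$$
The argument holds along every sequence of choices of $i$, $\theta_{-i}$ and such $t$, so the $o(1)$ terms are uniform. Apply Lemma 15, sum over $i$, and let $\epsilon\to0$.

*Case (b).* Let $\pi$ have compact support in $(d,\infty)$. Draw $\theta_1,\dots,\theta_{k-1}$ i.i.d. from $\pi$, set $\theta_k=n$, and normalize to get $P$. For $i<k$, we have $nP_i=\theta_i(1+O(k/n))$ uniformly. Thus $P\in\Delta_k^\delta$ for large $n$, and the conditional law of $(nP_i,T_i)$ given $\theta_{-i}$ converges to that of $(\Theta,Y)$.

Discard the nonnegative loss on symbol $k$. Lemmas 14 and 15 give
$$n\,r^f_{k,n}(\delta)\ge(k-1)(B_\ell(\pi)-o(1)).$$
Lemma 20 completes the proof of Lemma 6. ∎

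## Appendix D. Proof of Theorem 9

Adding a multiple of $u-1$ to $f$ leaves the first expression in the theorem unchanged. It changes the second, which tends to infinity, by $O(1)$. We may therefore take $f(0)=0$. Then $F(u)=f(u)/u$ is nondecreasing, $F(1)=0$, and $\ell(x,a)=xF(x/a)$ is nonincreasing in $a$. Let
$$N=k/n,\qquad Q=\sup_{u\ge1}e^{-u/N}F(u).$$

Suppose $f'(\infty)=\infty$, so that $Q\to\infty$. Convexity gives $uf'(u)\le f(2u)-f(u)$. By moderate growth, there are then $K,u_0\ge1$ with $F(u_0)>0$ and
$$F(tu)\le t^KF(u)\qquad(t\ge1,\ u\ge u_0).\tag{10}$$
Since $t^K\le e^{K(t-1)}$, for large $N$ the supremum $Q$ is attained at some $u_N\le KN$. Also $u_N\to\infty$, because $Q\to\infty$.

### D.1. Upper bound

If $f'(\infty)<\infty$, output the uniform distribution. Its loss is
$$\frac1k\sum_if(kp_i)\le f(k\delta)+(1-k\delta)f'(\infty).$$

Otherwise use $q_i=(1-\epsilon)/k+\epsilon T_i/n$. By (10), $F(u)\le Cu^K$ for all $u>0$. The Chernoff bound gives
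$$\mathbb E[(x_i/T_i)^K;\,T_i\ge1]\le2^K+x_i^Ke^{-x_i/8}\le C.$$
The observed symbols therefore contribute $O_\epsilon(1)$ to the expected loss.

Symbol $i$ is unobserved with probability at most $e^{-kp_i/N}$, and then contributes $p_iF(kp_i/(1-\epsilon))$. Fix $M>u_0$. The unobserved symbols with $kp_i\le M$ contribute at most $F(M/(1-\epsilon))$ in total.

By (10), each symbol with $kp_i>M$ contributes at most $p_i(1-\epsilon)^{-K}Q$ in expectation through this term. These symbols satisfy $p_i-\delta\ge p_i(1-1/M)$, so their total mass is at most $(1-k\delta)/(1-1/M)$. Hence
$$r^f_{k,n}(\delta)\le\frac{(1-k\delta)\,Q}{(1-\epsilon)^K(1-1/M)}+O_{\epsilon,M}(1).$$
Divide by $Q$, take the limit, and let $\epsilon\to0$ and $M\to\infty$.

### D.2. Lower bound

Choose a uniformly random $m$-element set $J\subset[k]$, and let
$$p_i=\delta+w\mathbb 1(i\in J),\qquad w=(1-k\delta)/m.$$
Generate each sample uniformly from $[k]$ with probability $k\delta$, and uniformly from $J$ otherwise. Tell the estimator which mechanism produced each sample.

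Let $S$ be the set of symbols produced by the second mechanism. Put $U=m-|S|$ and $k'=k-|S|\in[k-n,k]$. Then $\mathbb EU=m(1-w)^n$.

Given the data, $J\setminus S$ is a uniform $U$-element subset of the $k'$ symbols outside $S$. By convexity and monotonicity, their total posterior loss is at least its value at $q_i=1/k'$, namely
$$U\ell(\delta+w,1/k')+(k-m)\ell(\delta,1/k').$$
By subadditivity of $\ell$, the symbols in $S$ contribute at least $\ell(p(S),q(S))\ge f(p(S))$. Therefore, if $w(k-n)\ge1$,
$$r^f_{k,n}(\delta)\ge(1-k\delta)(1-w)^nF(w(k-n))+\mathbb E\Big[\frac{k-m}{k'}f(k'\delta)+f(p(S))\Big].\tag{11}$$

If $f'(\infty)<\infty$, take $m=\lceil\sqrt{kn}\rceil$. Then $nw\to0$, $kw\to\infty$, and $p(S)\le n(w+\delta)\to0$. The right side of (11) tends to $(1-\eta)f'(\infty)+f(\eta)$.

Otherwise take $m=\lceil(1-k\delta)k/u_N\rceil$. Then $m\to\infty$, $m=o(k)$, $kw\sim u_N$, and $nw\le K$. Hence $(1-w)^n\sim e^{-u_N/N}$, and (10) gives $F(w(k-n))\sim F(u_N)$. The expectation in (11) is bounded, so the right side is $(1-\eta+o(1))Q$. ∎

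## Appendix E. Proof of Theorem 12

### E.1. Upper bound

Let $E=\mathrm{kl}(1/k,\gamma/k)$ and $U(s)=\max\{t\in[0,1]:\mathrm{kl}(s,t)\le E\}$. Since $\mathrm{kl}$ is jointly convex, $U$ is concave. Thus
$$\sum_iU(T_i/n)\le kU(1/k)=\gamma,$$
and we can choose $q\in\Delta_k$ with $\gamma q_i\ge U(T_i/n)$ for all $i$.

The loss $(p_i-\gamma q_i)_+$ on symbol $i$ is at most $p_i$. It vanishes unless $T_i/n<p_i$ and $\mathrm{kl}(T_i/n,p_i)>E$. By the Chernoff bound, this has probability at most $e^{-nE}$. Summing over $i$ gives the upper bound.

### E.2. Lower bound

Fix $\gamma'\in(\gamma,\lfloor\gamma\rfloor+1)$, and then a small $\epsilon>0$. Let $m=\lceil\epsilon k\rceil$. Let $w=\gamma'(k-1)/(k-\gamma')$, which is bounded over integers $k>\gamma$. For $J\subset[k]$, let $p^J$ be proportional to $w$ on $J$ and to 1 elsewhere.

Let $|J|=m-1$ and $i\notin J$. Since $m-1<\epsilon k$, uniformly in $k$,
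$$s_0:=p_i^J=\frac{1+O(\epsilon)}k,\qquad s_1:=p_i^{J\cup\{i\}}=\frac{\gamma'+O(\epsilon)}k.$$
For any estimator, let $A_i$ be the event $q_i\le(1+\epsilon)/((1-\epsilon)k)$. The average of $q_i$ over $i\notin J$ is at most $1/((1-\epsilon)k)$. By Markov's inequality, the probability of $A_i$ under $p^J$, averaged over $i\notin J$, is at least $\epsilon/2$.

The log-likelihood ratio of $p^J$ to $p^{J\cup\{i\}}$ is that of $\mathrm{Binomial}(n,s_0)$ to $\mathrm{Binomial}(n,s_1)$, evaluated at $T_i$. Under $p^J$ it has mean $n\,\mathrm{kl}(s_0,s_1)$ and variance $O(n/k)$. As $n/k\to\infty$, it exceeds its mean by more than $\epsilon n/k$ with probability $o(1)$. For large $n$, the average probability of $A_i$ under $p^{J\cup\{i\}}$ is therefore at least
$$\frac\epsilon3\exp\big(-n\,\mathrm{kl}(s_0,s_1)-\epsilon n/k\big).$$

Under $p^{J\cup\{i\}}$, on $A_i$, symbol $i$ contributes at least $(\gamma'-\gamma)/(2k)$ to the loss if $\epsilon$ is small. When $J$ and $i\notin J$ are uniform, $J\cup\{i\}$ is a uniform $m$-element set and $i$ is a uniform element of it. Summing over its $m\ge\epsilon k$ elements gives
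$$r^f_{k,n}(0)\ge\frac{\epsilon^2(\gamma'-\gamma)}6\exp\big(-n\,\mathrm{kl}(s_0,s_1)-\epsilon n/k\big).$$

Finally,
$$k\,\mathrm{kl}(a/k,b/k)=a\log\frac ab+(k-a)\log\frac{k-a}{k-b}$$
is Lipschitz near $(a,b)=(1,\gamma)$, uniformly over integers $k>\gamma$. Its value at that point is at least $\gamma-1-\log\gamma>0$. Take logarithms, and let $n/k\to\infty$, then $\epsilon\to0$, then $\gamma'\to\gamma$. This matches the upper bound. ∎
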